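# One-Sided Value Priors: Conservative Posterior Means in Stochastic and Continuous Environments

Claude

*Autonomous unpublished manuscript*

**Keywords:** Offline reinforcement learning, Bayesian inference, Gaussian processes.

## Summary

Valdettaro, Li and Faisal (2026) proved that a low, diffuse Gaussian prior on action-values makes the posterior mean rank every supported state-action above every unsupported one. Their theorem needs a finite space, an independent prior, deterministic transitions and a deterministic policy. We remove all four restrictions by bounding the prior on one side. We also show that the Gaussian prior has to be modified for this to be possible.

## Contribution(s)

1. We prove the separation theorem for stochastic transitions and policies, using an exponential prior. The thresholds are explicit, and a guarantee for the learned policy follows.
   **Context:** The earlier theorem is deterministic and does not bound the return of the learned policy.
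2. We prove separation on continuous spaces for Gaussian process priors conditioned to stay below a ceiling, including the RBF kernel.
   **Context:** Valdettaro et al. (2026) leave the continuous case open.
3. We show that no Gaussian mean function and strictly positive definite kernel give separation for all stochastic problems. For deterministic problems, we extend the Gaussian theorem to a class of correlated priors, with thresholds that are nearly optimal in the independent case.
   **Context:** This last result contains the earlier theorem as a special case.

## Abstract

A conservative value prior should steer an offline agent away from decisions that its data cannot evaluate. We show that Gaussian priors can do the opposite: once the policy or the environment is stochastic, lowering the prior mean can raise the posterior value of an unsupported action without bound. We then prove that one-sided priors give the intended ranking, for arbitrary policies and transitions, on finite and continuous spaces. Decisions use the posterior mean alone.

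## 1 Introduction

An offline reinforcement learning (RL) agent cannot test its decisions, so it must be cautious where data are missing. A conservative value prior (CVP) builds this caution into Bayesian inference. The agent starts from the belief that values are low, conditions on the observed Bellman equations, and maximises the posterior mean.

The theoretical basis for this approach is Theorem 1 of Valdettaro et al. (2026). Take a finite deterministic environment, a deterministic policy and an independent Gaussian prior. If the prior mean is low enough and the variance large enough, every state-action whose value is determined by the data has a higher posterior mean than every state-action whose value is not. We call this conclusion *separation*. The algorithms in that paper use RBF kernels or stochastic policies, which the theorem does not cover.

We establish separation in stochastic environments (Section 4) and on continuous spaces (Section 5). We then show that unmodified Gaussian priors cannot achieve this, and quantify what they do achieve (Section 6).

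## 2 Related Work

**Conservative value estimation.** Kidambi et al. (2020) assign a low value to unknown state-actions by hand. Kumar et al. (2020) and Xie et al. (2021) add a linear value penalty to a squared Bellman error, and the negative log-posterior in Section 4 has this form. The step from pessimism to a policy guarantee is standard (Jin et al., 2021). Our concern is whether a posterior *mean* behaves conservatively.

**Bayesian inference in RL.** CVPs originate in Valdettaro & Faisal (2024) and use the temporal-difference likelihood of Engel et al. (2005). Recent Gaussian process (GP) methods for offline RL obtain pessimism from an explicit uncertainty term (Guo, 2026; Chan et al., 2026). We know of no earlier extension of the separation theorem.

**Inference in function space.** GPs with inequality constraints are an established model (Da Veiga & Marrel, 2012). We bound the probability of the constraint using a small-ball estimate and a Cameron–Martin shift, a technique from posterior contraction theory (van der Vaart & van Zanten, 2011). The kernels in Section 6.2 come from discrete potential theory (Dellacherie et al., 2014).

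## 3 Problem Setting and Probabilistic Model

**Setting and notation.** Let $X=\mathcal S\times\mathcal A$ be the non-terminal state-actions and $\gamma\in[0,1)$ the discount. Rewards lie in $[(1-\gamma)V_-,(1-\gamma)V_+]$, where $V_-\le0\le V_+$, and we put $\Delta=V_+-V_-$. Rewards, transitions and the policy $\pi$ may all be stochastic.

Let $O\subset X$ be the $n\ge1$ distinct pairs at which the dataset $\mathcal D$ records a transition. For $y\in O$, let $r(y)$ be the average recorded reward. Define a sub-probability measure $P(y,\cdot)$ on $X$ by drawing a recorded transition from $y$ uniformly, stopping if it is terminal, and otherwise drawing the next action from $\pi$.

**Probabilistic model.** The likelihood is

$$r\mid Q\sim\mathcal N(\Phi Q,\sigma_r^2I),\qquad(\Phi Q)(y)=Q(y)-\gamma\int Q(x)\,P(y,dx),$$

with $\sigma_r>0$, and $\hat Q^\pi$ denotes the posterior mean. In the deterministic case this is the model of Valdettaro et al. (2026).

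**Supported state-actions.** Run the chain $P$ from $x_0=x$. Let $\tau$ be the first time it occupies a pair outside $O$, with $\tau=\infty$ if this never happens. Define

$$h^\pi(x)=\mathbb E_x\gamma^\tau,\qquad X_{\rm sup}=\{h^\pi=0\},\qquad X_{\rm unsup}=\{h^\pi>0\}.$$

In particular, $h^\pi=1$ outside $O$. Let $\Gamma=(I-\gamma P_{OO})^{-1}$, extended by zero rows outside $O$. It is nonnegative, with row sums at most $1/(1-\gamma)$. Iterating the definition of $\Phi$ gives, for bounded $Q$,

$$Q(x)=(\Gamma\Phi Q)(x)+\mathbb E_x[\gamma^\tau Q(x_\tau)].\tag{1}$$

Thus $x$ is supported exactly when the equations $\Phi Q=r$ determine $Q(x)$. This agrees with the earlier definition in the deterministic case.

The solution of $\Phi Q=r$ that equals $t$ outside $O$ is $Q_t=\Gamma r+th^\pi$. Since $V_-\Phi\mathbf 1\le r\le V_+\Phi\mathbf 1$ and $\Gamma\Phi\mathbf 1=1-h^\pi$,

$$(1-h^\pi)V_-+th^\pi\le Q_t\le(1-h^\pi)V_++th^\pi.\tag{2}$$

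**Sampling error.** Let $Q^\pi_{\mathcal D}$ be the solution that equals the true value $Q^\pi$ outside $O$. Then $Q_{V_-}\le Q^\pi_{\mathcal D}\le Q_{V_+}$. In a deterministic environment, $Q^\pi_{\mathcal D}=Q^\pi$ for every policy. Otherwise, suppose $\pi$ is fixed and each observed pair has at least $n_0$ independent transitions. By (1) and Hoeffding's inequality, with probability at least $1-p$,

$$\|Q^\pi_{\mathcal D}-Q^\pi\|_\infty\le\frac{\Delta}{1-\gamma}\sqrt{\frac{\log(2n/p)}{2n_0}}.$$

## 4 Conservative Value Priors in Stochastic Environments

**Theoretical results.** Let $X$ be finite. The *exponential prior* is

$$\mathbf Q^\pi(x)=\mu_Q-\sigma_Q+\sigma_QE_x,$$

where the $E_x$ are independent standard exponential variables. It has mean $\mu_Q$ and variance $\sigma_Q^2$.

**Theorem 1.** *Fix $\varepsilon>0$ and set*

$$\sigma_0=\max\left\{\frac{\sqrt{8n}\,\sigma_r}{1-\gamma},\ \frac{5n\sigma_r^2}{(1-\gamma)^2\varepsilon}\right\}.$$

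*If $\mu_Q\le V_-$ and $\sigma_Q\ge\sigma_0$, then for every dataset with $n$ observed pairs and every policy,*

$$Q_{\mu_Q-\sigma_Q}-\varepsilon\le\hat Q^\pi\le Q_{\mu_Q}+\varepsilon.\tag{3}$$

*In particular, $|\hat Q^\pi-Q^\pi_{\mathcal D}|\le\varepsilon$ on $X_{\rm sup}$. Moreover, $\hat Q^\pi(x_u)<\hat Q^\pi(x_s)$ for all $x_u\in X_{\rm unsup}$ and $x_s\in X_{\rm sup}$ whenever*

$$\mu_Q<\mu_0:=V_+-\frac{\Delta+2\varepsilon}{\min_{X_{\rm unsup}}h^\pi}.$$

The proof is in Appendix A.

**Policy improvement.** Complete separation can require a very low mean, because some unsupported pairs leave the data only with tiny discounted probability. Choosing a good policy requires much less. Let $\hat J(\pi)$, $J_{\mathcal D}(\pi)$ and $\bar h(\pi)$ be the averages of $\hat Q^\pi$, $Q^\pi_{\mathcal D}$ and $h^\pi$ over the initial state and an action drawn from $\pi$.

**Corollary 2.** *Take $\mu_Q=V_-$ and $\sigma_Q\ge\sigma_0$. If $\hat J(\hat\pi)\ge\hat J(\pi)$, then*

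$$J_{\mathcal D}(\hat\pi)\ge J_{\mathcal D}(\pi)-(\Delta+\sigma_Q)\bar h(\pi)-2\varepsilon.$$

A maximiser of the posterior mean is therefore within $2\varepsilon$ of every policy that stays in the data. One prior serves all policies, and its parameters are polynomial in $n$, $1/(1-\gamma)$ and $1/\varepsilon$.

## 5 CVPs via Capped Gaussian Processes

Let $X$ be a compact metric space. Let $G$ be a centred GP on $X$ with continuous paths, kernel $k$ and reproducing kernel Hilbert space $\mathcal H$. Its small-ball exponent is

$$\varphi(t)=-\log\Pr(\|G\|_\infty\le t).$$

The *capped prior* with ceiling $v$ is the law of $\mu_Q+\sigma_QG$ conditioned to be at most $v$ everywhere. Its posterior is the usual Gaussian posterior conditioned on the same event.

### 5.1 Off-policy Evaluation with a Ceiling

For $f\in\mathcal H$, define

$$\|f\|_{\mathcal D}^2=\frac{\|f\|_{\mathcal H}^2}{\sigma_Q^2}+\frac{\|\Phi f\|_2^2}{\sigma_r^2},$$

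$$\operatorname{sd}(x)=\sup_{\|f\|_{\mathcal D}\le1}f(x),\qquad\operatorname{sd}_+(x)=\sup_{\|f\|_{\mathcal D}\le1,\ f\ge0}f(x).$$

Here $\operatorname{sd}$ is the Gaussian posterior standard deviation. The quantity $\operatorname{sd}_+$ measures how far the value at $x$ can plausibly be lowered without raising any other value.

**Theorem 3.** *Let $q\in\mu_Q+\mathcal H$ satisfy $q\le v-\delta$ for some $\delta>0$, and put*

$$R^2=\frac{\|q-\mu_Q\|_{\mathcal H}^2}{\sigma_Q^2}+\frac{\|\Phi q-r\|_2^2}{\sigma_r^2},\qquad\beta=1+2R+\sqrt{2\varphi(\delta/\sigma_Q)}.$$

*Under the capped prior, for every $x\in X$,*

$$|\hat Q^\pi(x)-q(x)|\le\beta\operatorname{sd}(x),\qquad\hat Q^\pi(x)\le v-\frac{\operatorname{sd}_+(x)}{\beta}.$$

For example, suppose the environment is deterministic, $Q^\pi\in\mu_Q+\mathcal H$ and $v>V_+$. Taking $q=Q^\pi$ makes $\beta$ independent of the dataset and its size. A pair $x'$ is then ranked below $x$ whenever

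$$\operatorname{sd}_+(x')>\beta(v-V_-)+\beta^2\operatorname{sd}(x).$$

This criterion does not require $x$ to be exactly supported, so it allows the kernel to generalise between nearby observations.

### 5.2 Separation on Continuous Spaces

**Definition 1.** *The kernel is* admissible *if both of the following hold.*

1. *For every continuous $F\ge0$, finite $A\subset X$ and $\zeta>0$, some nonnegative $f\in\mathcal H$ equals $F$ on $A$ and satisfies $\|f-F\|_\infty\le\zeta$.*
2. *$\varphi(t)=o(1/t)$ as $t\to0$.*

Every strictly positive definite kernel on a finite set is admissible. On compact subsets of $\mathbb R^d$, so are RBF kernels and Matérn kernels of smoothness greater than $d$.

**Corollary 4.** *Fix an admissible kernel, a ceiling $v>V_+$, and any $\mu_Q$, $\sigma_r$, dataset and policy. For every compact $K\subset X_{\rm unsup}$ there is a $\sigma_0$ such that, for all $\sigma_Q>\sigma_0$,*

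$$\hat Q^\pi(x_u)<\hat Q^\pi(x_s)\qquad\text{for all }x_u\in K,\ x_s\in X_{\rm sup}.$$

*On $X_{\rm sup}$ we also have $|\hat Q^\pi-Q^\pi_{\mathcal D}|\le\beta\sigma_r/(1-\gamma)$, for a $\beta$ that does not depend on $\sigma_r$. For RBF kernels, $\beta=O(\log^{(d+1)/2}\sigma_Q)$ as $\sigma_Q\to\infty$.*

Appendix B proves these results. For finite $X$ one can take $K=X_{\rm unsup}$. In a continuum the restriction to $K$ is needed, since $\hat Q^\pi$ is continuous and unsupported pairs accumulate at the highest-valued supported pair.

## 6 CVPs via Unconstrained Gaussian Priors

### 6.1 Failure of Separation

Without a ceiling, the RBF kernel already fails on deterministic data. Take unit lengthscale and observe terminal transitions with reward zero at $x=\pm1/2$. As $\sigma_Q\to\infty$, the two supported values tend to zero, whereas

$$\hat Q^\pi(0)\to\mu_Q\left(1-\frac{2e^{-1/8}}{1+e^{-1/2}}\right)\approx-0.099\,\mu_Q.$$

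A negative prior mean thus favours the unsupported point. Once randomness is allowed, changing the kernel or the shape of the mean does not help.

**Theorem 5.** *There is an absolute constant $C$ with the following property. Let $\gamma\in(0,1)$, and suppose there are at least two actions and $C\gamma^{-6}$ non-terminal states. Let $k$ be any strictly positive definite kernel and $m:X\to\mathbb R$ any function.*

*There exist a zero-reward dataset from a deterministic environment, a stochastic policy, and pairs $x_s\in X_{\rm sup}$, $x_u\in X_{\rm unsup}$ such that the prior $\mathcal{GP}(cm,\sigma_Q^2k)$ gives*

$$\hat Q^\pi(x_u)\ge\hat Q^\pi(x_s)$$

*for all sufficiently large $\sigma_Q$ and all $c>0$. If $m$ is nowhere zero, both $\hat Q^\pi(x_u)$ and the gap are positive and proportional to $c$. The same holds with a deterministic policy and stochastic transitions.*

The proof is in Appendix C. With $m=-1$, sending the prior mean to $-\infty$ sends an unsupported posterior value to $+\infty$. This includes the independent prior.

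### 6.2 Explicit Thresholds for Deterministic Problems

Let the environment and policy be deterministic, with $X$ arbitrary. Fix a finite $N\subset X$ containing $O$ and its successors. Assume the Gram matrix on $N$ is positive definite and its inverse $\Omega$ has nonpositive off-diagonal entries and positive row sums. Examples include the independent kernel and $e^{-|s-s'|/\ell}\mathbf 1\{a=a'\}$ for real states. Put

$$\theta=\min_{x\in N}\frac{(\Omega\mathbf 1)_x}{\Omega_{xx}}\in(0,1],\qquad\lambda=\frac{\sigma_r^2}{\sigma_Q^2},\qquad L=V_+-\mu_Q.$$

**Theorem 6.** *Under the prior $\mathcal{GP}(\mu_Q,\sigma_Q^2k)$ with $\theta L\ge\Delta$,*

$$\hat Q^\pi\le V_+-\theta Lh^\pi\ \text{ on }N,\qquad|\hat Q^\pi-Q^\pi|\le\frac{\lambda L\operatorname{tr}\Omega}{(1-\gamma)^2}\ \text{ on }X_{\rm sup}.$$

*Hence a pair in $N$ that leaves $O$ after $j$ steps is ranked below all supported pairs whenever*

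$$\left(\theta\gamma^j-\frac{\lambda\operatorname{tr}\Omega}{(1-\gamma)^2}\right)L>\Delta.\tag{4}$$

For the independent prior, $\theta=1$ and $\operatorname{tr}\Omega=|N|$. Taking $N=X$ recovers Theorem 1 of Valdettaro et al. (2026), with explicit thresholds.

Appendix D gives the proof and shows that both thresholds are nearly optimal in this case. The requirement $L>\Delta\gamma^{-j}$ cannot be relaxed by more than a factor $1+\gamma$. When $0<\gamma^{j+1}\le1/4$, the requirement $\lambda<(1-\gamma)^2\gamma^j/|N|$ cannot be relaxed by more than a factor $4/\gamma$.

## 7 Discussion and Limitations

In a deterministic problem, each unsupported value depends on a single unobserved value. In a stochastic problem it can depend on several, and a Gaussian posterior may raise one of them in order to lower another. The exponential prior prevents this because its density decreases in every value. The ceiling prevents it by turning uncertainty into a downward shift.

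Our results concern exact inference, and the capped posterior generally has no closed form. Corollary 4 does not cover rough Matérn kernels, and its variance threshold may depend on $\mu_Q$. With stochastic transitions, accuracy is measured against $Q^\pi_{\mathcal D}$, so sampling error must be added separately. We make no claim of minimax sample complexity.

## References

- V. I. Bogachev. *Gaussian Measures*. American Mathematical Society, 1998.
- M. Chan, C. Evripidou, L. Dong, B. Chachuat and M. Mercangöz. Uncertainty-aware hybrid offline reinforcement learning with online action selection enabled by sparse Gaussian-process critics. arXiv:2611.14374, 2026.
- S. Da Veiga and A. Marrel. Gaussian process modeling with inequality constraints. *Annales de la Faculté des Sciences de Toulouse*, 2012.
- C. Dellacherie, S. Martínez and J. San Martín. *Inverse M-Matrices and Ultrametric Matrices*. Springer, 2014.
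- Y. Engel, S. Mannor and R. Meir. Reinforcement learning with Gaussian processes. *ICML*, 2005.
- W. Guo. Bayesian transfer for offline Q-learning with multi-task Gaussian processes. arXiv:2611.10965, 2026.
- Y. Jin, Z. Yang and Z. Wang. Is pessimism provably efficient for offline RL? *ICML*, 2021.
- R. Kidambi, A. Rajeswaran, P. Netrapalli and T. Joachims. MOReL: Model-based offline reinforcement learning. *NeurIPS*, 2020.
- A. Kumar, A. Zhou, G. Tucker and S. Levine. Conservative Q-learning for offline reinforcement learning. *NeurIPS*, 2020.
- T. Royen. A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. *Far East Journal of Theoretical Statistics*, 2014.
- F. Valdettaro and A. A. Faisal. Towards offline reinforcement learning with pessimistic value priors. *Epistemic Uncertainty in Artificial Intelligence*, 2024.
- F. Valdettaro, Y. Li and A. A. Faisal. Conservative value priors: A Bayesian path to offline reinforcement learning. *Reinforcement Learning Journal*, 7, 2026.
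- A. van der Vaart and H. van Zanten. Information rates of nonparametric Gaussian process methods. *JMLR*, 12, 2011.
- T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro and A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*, 2021.

# Supplementary Materials

Throughout, we abbreviate $\mu=\mu_Q$, $\sigma=\sigma_Q$, $h=h^\pi$ and $\hat Q=\hat Q^\pi$. The indicator of a pair $x$ is $\mathbf e_x$.

## A Proof of Theorem 1 and Corollary 2

**The posterior as a conditioned product measure.** Put $t=\mu-\sigma$. For $b\notin O$, let $h_b(x)=\mathbb E_x[\gamma^\tau\mathbf 1\{x_\tau=b\}]$. Then $h_b\ge0$, $h_b(b)=1$ and $\sum_bh_b=h$.

Use the coordinates $z=\Phi Q-r$ and $W_b=Q(b)-t$. By (1), this is an affine bijection, with

$$Q=Q_t+\Gamma z+\sum_{b\notin O}W_bh_b.\tag{5}$$

The posterior density is proportional to

$$\exp\left(-\frac{\mathbf 1^\top Q}{\sigma}-\frac{\|z\|_2^2}{2\sigma_r^2}\right)\mathbf 1\{Q\ge t\}.$$

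It is therefore a product law conditioned on the event $\mathcal C=\{Q\ge t\text{ on }O\}$. Under the product law:

- $z_y\sim\mathcal N(-m_y,\sigma_r^2)$, where $m_y=\sigma_r^2(\mathbf 1^\top\Gamma)_y/\sigma$;
- $W_b$ is exponential with mean $\sigma/(\mathbf 1^\top h_b)\le\sigma$.

Set $\varepsilon_0=n\sigma_r^2/((1-\gamma)^2\sigma)$. The hypothesis $\sigma\ge\sigma_0$ gives $\varepsilon_0\le\sigma/8$ and $5\varepsilon_0\le\varepsilon$. Each column of $\Gamma$ sums to at most $n/(1-\gamma)$, so $0\le m_y\le(1-\gamma)\varepsilon_0$.

**The conditioning event is likely.** We have $Q_t-t=\Gamma(r-t\Phi\mathbf 1)$ and

$$r-t\Phi\mathbf 1\ge(V_--t)\Phi\mathbf 1\ge(1-\gamma)\sigma.$$

By (5), $\mathcal C$ holds whenever every $z_y\ge-(1-\gamma)\sigma$. Let $p$ be the probability that $\mathcal C$ fails. Chebyshev's inequality and a union bound give

$$p\le\frac{n\sigma_r^2}{(7/8)^2(1-\gamma)^2\sigma^2}=\frac{64\,\varepsilon_0}{49\,\sigma}\le\frac8{49}.$$

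Hence $p/(1-p)\le2\varepsilon_0/\sigma$.

**Posterior means.** Since $W_b\ge0$,

$$0\le\mathbb E[W_b\mid\mathcal C]\le\frac{\sigma}{1-p}\le\sigma+2\varepsilon_0.$$

Cauchy–Schwarz applied to $\operatorname{Cov}(z_y,\mathbf 1_{\mathcal C})$ gives

$$|\mathbb E[z_y\mid\mathcal C]+m_y|\le\sigma_r\sqrt{\frac p{1-p}}\le\sqrt2(1-\gamma)\varepsilon_0.$$

Thus $\|\Gamma\,\mathbb E[z\mid\mathcal C]\|_\infty\le(1+\sqrt2)\varepsilon_0$. Taking conditional expectations in (5) proves (3), because $Q_t+\sigma h=Q_\mu$ and $3+\sqrt2<5$.

**Separation.** At a supported pair, $Q_t=Q_\mu=Q^\pi_{\mathcal D}\ge V_-$. This gives the accuracy claim and $\hat Q(x_s)\ge V_--\varepsilon$. At an unsupported pair, (2) and (3) give

$$\hat Q(x_u)\le V_+-h(x_u)(V_+-\mu)+\varepsilon,$$

which is less than $V_--\varepsilon$ when $\mu<\mu_0$. ∎

**Policy guarantee.** For $\mu=V_-$, combine (3) with $Q_{V_-}\le Q^\pi_{\mathcal D}\le Q_{V_+}$ to obtain

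$$Q^\pi_{\mathcal D}-(\Delta+\sigma)h^\pi-\varepsilon\le\hat Q^\pi\le Q^\pi_{\mathcal D}+\varepsilon.$$

Apply the upper bound to $\hat\pi$ and the lower bound to $\pi$, and average. This proves Corollary 2. ∎

## B Proof of Theorem 3 and Corollary 4

**Gaussian facts.** Let $Z$ be a centred Gaussian element of $C(X)$ with Cameron–Martin norm $\|\cdot\|_Z$. We use three standard facts (Bogachev, 1998).

- *Anderson's inequality:* $\Pr(\|Z+f\|_\infty\le\delta)\le\Pr(\|Z\|_\infty\le\delta)$ for every $f\in C(X)$.
- *The shift inequality:* $\Pr(\|Z-f\|_\infty\le\delta)\ge e^{-\|f\|_Z^2/2}\Pr(\|Z\|_\infty\le\delta)$.
- If $\|f\|_Z=1$, then $Z=\xi f+Z^\perp$, with $\xi$ standard normal and independent of $Z^\perp$.

**Probability of the ceiling event.** The uncapped posterior is the law of $Q_G+Z$, where $Z$ is centred with Cameron–Martin norm $\|\cdot\|_{\mathcal D}$. Its mean $Q_G$ minimises the quadratic expression defining $R^2$ over $\mu+\mathcal H$. Expanding around this minimiser gives $\|q-Q_G\|_{\mathcal D}\le R$.

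The prior fluctuation $\sigma G$ is distributed as $Z$ plus an independent Gaussian term, namely its conditional mean given the observations. Anderson's inequality therefore gives $\Pr(\|Z\|_\infty\le\delta)\ge e^{-\varphi(\delta/\sigma)}$.

The event $\mathcal C=\{Q_G+Z\le v\}$ contains $\{\|Z-(q-Q_G)\|_\infty\le\delta\}$. By the shift inequality,

$$\Pr(\mathcal C)\ge e^{-\Lambda},\qquad\Lambda=R^2/2+\varphi(\delta/\sigma).$$

For any standard normal variable $\xi$ on this probability space and any $a>0$, Jensen's inequality gives $\exp(a\,\mathbb E[\pm\xi\mid\mathcal C])\le e^{a^2/2+\Lambda}$. Optimising over $a$ yields

$$|\mathbb E[\xi\mid\mathcal C]|\le\sqrt{2\Lambda}\le R+\sqrt{2\varphi(\delta/\sigma)}.\tag{6}$$

**Accuracy.** Applying (6) to $Z(x)/\operatorname{sd}(x)$ gives $|\hat Q(x)-Q_G(x)|\le\sqrt{2\Lambda}\operatorname{sd}(x)$. This also holds trivially if $\operatorname{sd}(x)=0$. Since $|Q_G(x)-q(x)|\le R\operatorname{sd}(x)$, the first inequality of Theorem 3 follows.

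**Distance from the ceiling.** Fix $f\ge0$ with $\|f\|_{\mathcal D}=1$, and write $Z=\xi f+Z^\perp$. Given $Z^\perp$, the event $\mathcal C$ is either empty or a half-line $\{\xi\le T\}$ with $T$ finite. The constraint still holds at $\xi=T$. So on $\mathcal C$,

$$Q(x)\le v-(T-\xi)f(x).\tag{7}$$

Condition on $Z^\perp$ and $\mathcal C$, and put $Y=T-\xi$, $D=\mathbb EY$ and $M=\mathbb E[-\xi]>0$. The variance formula for a truncated normal gives $\operatorname{Var}Y=1-MD$.

The normal distribution has increasing hazard rate, so $\mathbb E(Y-a)^+\le D\Pr(Y>a)$ for all $a\ge0$. Integrating over $a$ gives $\mathbb EY^2\le2D^2$, that is, $\operatorname{Var}Y\le D^2$. Hence $1\le D(M+D)$, which implies $D\ge1/(1+M)$.

Now average over $Z^\perp$ given $\mathcal C$. By Jensen's inequality and (6),

$$\mathbb E[T-\xi\mid\mathcal C]\ge\frac1{1+\sqrt{2\Lambda}}\ge\frac1\beta.$$

Take expectations in (7) and then the supremum over $f$. This proves Theorem 3. ∎

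**A positive right inverse of $\Phi$.** We turn to Corollary 4. Choose $\zeta>0$ with $\gamma(1+\zeta)<1$. Apply admissibility to continuous bumps with disjoint supports around the points of $O$. This gives nonnegative $\psi_y\in\mathcal H$ with $\psi_y(y')=\mathbf 1\{y=y'\}$ on $O$ and $\sum_y\psi_y\le1+\zeta$.

Write $\Psi a=\sum_ya_y\psi_y$. Then $\Phi\Psi=I-\gamma P\Psi$, and the matrix $\gamma P\Psi$ is nonnegative with row sums below one. Thus

$$S=\Psi(I-\gamma P\Psi)^{-1}$$

maps $\mathbb R^O$ into $\mathcal H$, preserves nonnegativity, and satisfies $\Phi S=I$.

**A comparison function.** Put $\delta=(v-V_+)/2$. Admissibility makes $\mathcal H$ dense in $C(X)$. So for any $\eta>0$ there is $q_0\in\mu+\mathcal H$ with $\|q_0-V_+\|_\infty\le\eta$. Since $r\le V_+\Phi\mathbf 1$, we have $r-\Phi q_0\le2\eta$. The function $q=q_0+S(r-\Phi q_0)$ then satisfies

$$\Phi q=r,\qquad q\le V_++\eta+2\eta\|S\mathbf 1\|_\infty\le v-\delta$$

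for small $\eta$. It does not depend on $\sigma$ or $\sigma_r$. Theorem 3 applies with

$$\beta=1+\frac{2\|q-\mu\|_{\mathcal H}}{\sigma}+\sqrt{2\varphi(\delta/\sigma)},\qquad\beta^2=o(\sigma).$$

**Supported pairs.** By (1), $q(x_s)=Q^\pi_{\mathcal D}(x_s)$, and $|f(x_s)|\le\|\Phi f\|_2/(1-\gamma)$ for every $f\in\mathcal H$. Hence $\operatorname{sd}(x_s)\le\sigma_r/(1-\gamma)$. This gives the accuracy claim and

$$\hat Q(x_s)\ge V_--\frac{\beta\sigma_r}{1-\gamma}.$$

**Unsupported pairs.** We may assume $O\ne X$. Choose nonnegative $f_i\in\mathcal H$ that vanish on $O$ and converge uniformly to $\operatorname{dist}(\cdot,O)$. Then

$$g_0=\sum_{i\ge1}\frac{2^{-i}f_i}{1+\|f_i\|_{\mathcal H}}\in\mathcal H$$

is nonnegative and vanishes exactly on $O$. The function $g=g_0+S(\gamma Pg_0)$ satisfies $g\ge g_0$ and $\Phi g=0$. By (1), $g(x)=\mathbb E_x[\gamma^\tau g(x_\tau)]$, so $g>0$ throughout $X_{\rm unsup}$.

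Normalise $\|g\|_{\mathcal H}=1$. Then $\|\sigma g\|_{\mathcal D}=1$, and Theorem 3 gives $\hat Q\le v-\sigma g/\beta$. Separation on $K$ holds as soon as

$$\sigma\min_Kg>\beta(v-V_-)+\frac{\beta^2\sigma_r}{1-\gamma}.$$

The minimum is positive by compactness, and the right side is $o(\sigma)$. ∎

**Admissible kernels.** For finite $X$ and strictly positive definite $k$, we have $\mathcal H=\mathbb R^X$ and $\varphi(t)=O(\log(1/t))$.

For compact $X\subset\mathbb R^d$, rescale to unit lengthscales. The space $\mathcal H$ contains $wp$ for every polynomial $p$, where $w(x)=e^{-\|x\|^2/2}$ for the RBF kernel and $w=1$ for Matérn kernels. The first claim follows from the power series of the kernel, and the second because $\mathcal H$ consists of restrictions of Sobolev functions.

By Weierstrass approximation and a finite interpolation correction, we can choose $p$ uniformly close to $\sqrt{F/w}$ and equal to it on $A$. Then $f=wp^2$ verifies the first condition of Definition 1.

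On the unit cube, van der Vaart & van Zanten (2011) give $\varphi(t)=O(\log^{d+1}(1/t))$ for the RBF kernel and $\varphi(t)=O(t^{-d/\alpha})$ for Matérn smoothness $\alpha$. These bounds extend to $X$ by covering it with finitely many cubes, since symmetric convex events are positively correlated under a centred Gaussian law (Royen, 2014). This verifies the second condition and the stated rate for $\beta$.

## C Proof of Theorem 5

**Reduction to a projection.** Select $M=\lceil C\gamma^{-6}\rceil$ states and two actions, and let $N$ be the resulting $2M$ pairs. Our data and policy will involve only $N$. Equip $\mathbb R^N$ with $\langle f,f'\rangle=f^\top\Omega f'$, where $\Omega$ is the inverse Gram matrix. With zero rewards,

$$\hat Q=c\operatorname*{arg\,min}_Q\left\{\lambda\|Q-m\|^2+\|\Phi Q\|_2^2\right\},\qquad\lambda=\sigma_r^2/\sigma^2.$$

As $\lambda\to0$, the minimiser tends to the orthogonal projection $\Pi m$ of $m$ onto $\ker\Phi$. This projection vanishes at supported pairs, by (1). It suffices to build a dataset with a supported pair and an unobserved pair $b$ such that $(\Pi m)(b)>0$.

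Define $\nu(f)=-\langle m,f\rangle$. If $\nu(\mathbf e_b)<0$ for some $b$, record a terminal transition at every other pair. Then $\ker\Phi$ is spanned by $\mathbf e_b$, and $(\Pi m)(b)>0$. If $m=0$ on $N$, a dataset of the same form gives $\hat Q=0$ and the weak inequality holds.

In the remaining case, all $\nu(\mathbf e_x)\ge0$ and $\nu\ne0$. Rescale $\nu$ so that $\nu(\mathbf 1)=1$.

**Two unobserved pairs.** Suppose only $b_1,b_2\in N$ are unobserved. Then $\ker\Phi$ is spanned by $h_i(x)=\mathbb E_x[\gamma^\tau\mathbf 1\{x_\tau=b_i\}]$ for $i=1,2$. By Cramer's rule, $(\Pi m)(b_1)$ has the sign of $F(h_1,h_2)$, where

$$F(f_1,f_2)=\big\langle\nu(f_2)f_1-\nu(f_1)f_2,\ f_2\big\rangle.$$

Write $f^\circ=f-\nu(f)\mathbf 1$ and $\ell(f)=\langle f^\circ,\mathbf 1\rangle$. Then

$$F(f_1,f_2)=\big\langle\nu(f_2)f_1^\circ-\nu(f_1)f_2^\circ,\ f_2^\circ\big\rangle+\nu(f_2)\big[\nu(f_2)\ell(f_1)-\nu(f_1)\ell(f_2)\big].\tag{8}$$

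Keeping $\nu$ fixed, rescale the inner product so that

$$\max_{g\in\{\pm1\}^N}\max\{\|g^\circ\|^2,\ 6|\ell(g)|\}=1.$$

This does not change the sign of $F$. Averaging over random signs gives $\sum_x\|\mathbf e_x^\circ\|^2\le1$. Choosing the signs of the $\ell(\mathbf e_x)$ gives $\sum_x|\ell(\mathbf e_x)|\le1/6$.

**A target with the wrong sign.** Let $g$ attain the maximum. For $\alpha\in\{0,1\}$ and $\omega\in\{\pm1\}$, put $f_2=2\cdot\mathbf 1+\alpha g$ and $f_1=f_2+\omega g$. Then $\nu(f_2)f_1-\nu(f_1)f_2=2\omega g^\circ$, so

$$F(f_1,f_2)=2\omega\big[\alpha\|g^\circ\|^2+\nu(f_2)\ell(g)\big].$$

If $6|\ell(g)|=1$, take $\alpha=0$, which gives $|F|=2/3$. Otherwise $\|g^\circ\|=1$, and $\alpha=1$ gives $|F|\ge2(1-3/6)=1$. Choose $\omega$ so that $F(f_1,f_2)\ge2/3$.

The functions $f_1,f_2$ are nonnegative and integer-valued, and $f_1+f_2\le7$. They depend on $x$ only through $g(x)$.

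**Realising the target.** Give each pair the score $\nu(\mathbf e_x)+\|\mathbf e_x^\circ\|^2+|\ell(\mathbf e_x)|$. The scores sum to at most $3$. Hence some six states have twelve pairs of total score at most $18/M$. Call this set of pairs $E$, and name the states $u_\pm,w_\pm,z_1,z_2$. Record the following transitions, all with reward zero.

- Each $x\in N\setminus E$ leads to $u_{g(x)}$.
- At $u_\pm$, action 1 leads to $w_\pm$ and action 2 terminates.
- At $w_\pm$, action $i$ leads to $z_i$.
- At $z_i$, action 2 terminates. The pair $b_i=(z_i,1)$ is left unobserved.

The pair $(z_1,2)$ is supported. Let the policy play action 1 at $z_1$ and $z_2$. For $x\notin E$,

$$h_i(x)=\gamma^3\,\pi(1\mid u_{g(x)})\,\pi(i\mid w_{g(x)}).$$

Choose these probabilities so that $h_i=\gamma^3f_i/7$ outside $E$.

Put $f_i'=7\gamma^{-3}h_i$. The difference $f_i'-f_i$ vanishes outside $E$ and has entries of size at most $7\gamma^{-3}$. By the choice of $E$, the three quantities

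$$|\nu(f_i'-f_i)|,\qquad|\ell(f_i'-f_i)|,\qquad\|(f_i'-f_i)^\circ\|$$

are $O(\gamma^{-3}M^{-1/2})=O(C^{-1/2})$, with absolute constants. The corresponding quantities for $f_i$ are at most $4$.

Equation (8) therefore gives $F(f_1',f_2')>0$ for a sufficiently large absolute constant $C$. By homogeneity, $F(h_1,h_2)>0$, as required.

**Stochastic transitions.** Alternatively, let the policy always play action 1. Record transitions at $(u_\pm,1)$ and $(w_\pm,1)$ whose empirical frequencies equal the rational branching probabilities above. The $h_i$ are unchanged outside $E$ and still lie in $[0,1]$, so the same argument applies. ∎

## D Proof of Theorem 6

**Upper bound.** Put $t=V_+-\theta L$, so that $\mu\le t\le V_-$. By (2), $t\le Q_t\le V_+$. With $M=\lambda\Omega+\Phi^\top\Phi$, Gaussian conditioning on $N$ gives

$$\hat Q-Q_t=-\lambda M^{-1}\Omega(Q_t-\mu\mathbf 1).\tag{9}$$

Each row of $\Phi$ has either one nonzero entry or two of opposite sign. So $M$ is positive definite with nonpositive off-diagonal entries, which implies $M^{-1}\ge0$ entrywise.

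Since $0\le V_+-Q_t\le\theta L$,

$$[\Omega(Q_t-\mu\mathbf 1)]_x=L(\Omega\mathbf 1)_x-[\Omega(V_+\mathbf 1-Q_t)]_x\ge L(\Omega\mathbf 1)_x-\theta L\,\Omega_{xx}\ge0.$$

Equations (9) and (2) now give $\hat Q\le Q_t\le V_+-\theta Lh$.

**Supported pairs.** Write $\|f\|_\Omega^2=f^\top\Omega f$. For $f\ge0$, the signs of $\Omega$ give $\|f\|_\Omega\le\sqrt{\operatorname{tr}\Omega}\,\|f\|_\infty$.

Let $a$ be row $x_s$ of $\Gamma$. By (1), $\Phi^\top a=\mathbf e_{x_s}$. Thus $u=M^{-1}\mathbf e_{x_s}$ minimises $\lambda\|u\|_\Omega^2+\|\Phi u-a\|_2^2$. The competitor $w=\Gamma a$ satisfies $\Phi w=a$ and $0\le w\le(1-\gamma)^{-2}$. Therefore

$$\|u\|_\Omega\le\|w\|_\Omega\le\frac{\sqrt{\operatorname{tr}\Omega}}{(1-\gamma)^2}.$$

Also $0\le Q_t-\mu\le L$ and $Q_t(x_s)=Q^\pi(x_s)$. Cauchy–Schwarz in (9) gives

$$|\hat Q(x_s)-Q^\pi(x_s)|\le\lambda\|u\|_\Omega\|Q_t-\mu\mathbf 1\|_\Omega\le\frac{\lambda L\operatorname{tr}\Omega}{(1-\gamma)^2}.$$

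Combining the two bounds with $h=\gamma^j$ and $Q^\pi(x_s)\ge V_-$ shows that (4) suffices. ∎

**Sharpness of the mean threshold.** Use the independent prior and $\gamma>0$. Record a chain $x_j\to\dots\to x_0$ with rewards $(1-\gamma)V_+$, leaving $x_0$ unobserved. Add a separate self-loop of value $V_-$. As $\lambda\to0$, projection onto the solutions of $\Phi Q=r$ gives

$$V_+-\hat Q(x_j)\to\gamma^jL\,\frac{\sum_{i=0}^j\gamma^i}{\sum_{i=0}^j\gamma^{2i}}=\frac{(1+\gamma)\gamma^jL}{1+\gamma^{j+1}}.$$

Separation for all large $\sigma$ therefore requires $(1+\gamma)\gamma^jL\ge\Delta$.

**Sharpness of the variance threshold.** Set all rewards to zero, and add $p$ pairs leading into the self-loop $o$. Put $\lambda'=\lambda/(1+\lambda)$. Eliminating these $p$ pairs from the quadratic objective gives

$$\frac{\hat Q(o)}{\mu}=\frac{p\lambda'\gamma+\lambda}{(1-\gamma)^2+p\lambda'\gamma^2+\lambda}.$$

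Take $\lambda=4\gamma^{j-1}(1-\gamma)^2/p$ and let $p\to\infty$. This ratio tends to $4\gamma^j/(1+4\gamma^{j+1})$, which is at least $2\gamma^j$ when $\gamma^{j+1}\le1/4$. Meanwhile

$$\frac{\hat Q(x_j)}{\mu}\to\frac{(1+\gamma)\gamma^j}{1+\gamma^{j+1}}<2\gamma^j.$$

For large $p$, the unsupported pair $x_j$ thus outranks the supported pair $o$ for every $\mu<0$. Since $|N|/p\to1$, this gives the stated factor $4/\gamma$. ∎
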